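# Optimal Relaxation and Sharp Mesh Dependence of the Linearized Primal-Dual Method for One-Dimensional Total Variation Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best relaxation parameter $\rho$ for the linearized primal-dual method of Tian and Yuan in one dimension, as the uniform mesh size $h$ tends to zero. The criterion is the asymptotic linear rate. We assume a smooth kernel with an injectivity property, a nondegenerate piecewise constant minimizer with nonresonant plateau lengths, and strict complementarity of the discrete solution. For a fixed ratio of step sizes of order $h$ there are two cases. If every discrete jump occupies one element, the rate is proportional to $\rho(2-\rho)^{2/3}h^{5/3}$ and the best $\rho$ tends to $6/5$. Otherwise the rate is of order $h^2$ and the best $\rho$ falls short of $2$ by an explicit amount of order $\sqrt h$. For rationally independent jump positions, both cases occur for a positive proportion of meshes, given by determinants. No admissible choice of parameters gives a rate better than $h^{8/5-o(1)}$, and for the Gaussian kernel the exponent $8/5$ is attained.

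**Keywords:** Linear inverse problem, Total variation, Primal-dual method, Relaxation, Finite element, Convergence rate

## 1 Introduction

Let $\Omega=(0,1)$, and let $Au(x)=\int_0^1k(x,\xi)u(\xi)\,d\xi$ be an integral operator with a smooth kernel. Piecewise constant solutions of $Au=g$, $g\in L^2(\Omega)$, are commonly approximated by minimizing

$$E(u):=\tfrac12\|Au-g\|^2+\alpha|Du|(\Omega),\tag{1.1}$$

where $\|\cdot\|$ is the $L^2$ norm and $\alpha>0$. Tian and Yuan [12] discretize (1.1) with continuous piecewise affine elements. They apply the primal-dual method of [2] with a linearized fidelity term; see also [4, 13]. The scheme has a primal step size $\tau$, a dual step size $\tau/\sigma$, and a relaxation parameter $\rho\in(0,2)$.

Their analysis gives conflicting advice about $\rho$. The ergodic bound is proportional to $1/\rho$, which favors $\rho\to2$. The bound on the squared fixed-point residual is proportional to $1/(\rho(2-\rho))$, which favors $\rho=1$. In their experiments, all with Gaussian kernels, the fewest iterations occur between $1.2$ and $1.6$. For successive over-relaxation on the model Poisson problem, Young's theory [14] gives the optimal parameter as $2-O(h)$. We ask for its counterpart here: *which $\rho$ is best on a fine mesh, and how fast can the method be made?*

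We measure speed by the asymptotic rate $R_h$, defined by

$$e^{-R_h}:=\sup_{\mu_h^0}\ \limsup_{n\to\infty}\|\mu_h^n-\mu_h\|^{1/n},\tag{1.2}$$

where $\mu_h^n$ are the iterates and $\mu_h$ is the discrete saddle point. In the worst case, each further digit eventually costs $(\log10)/R_h$ iterations.

Our hypotheses, (H1)–(H3) in Section 3, are injectivity of $A$ on distributions, nondegeneracy of a nonconstant step minimizer, and a Diophantine condition on its plateau lengths. For the Gaussian kernel they hold on a dense subset of the data with nonconstant minimizer. On uniform meshes with a strictly complementary discrete solution, each jump occupies either one element or two. In the latter case we call it *split*. On these meshes we prove the following.

1. Let $\sigma$ be fixed, as in [12], and let $\tau\asymp h$. Theorem 4.1 gives $R_h$ with its leading constant. The best $\rho$ tends to $6/5$ if no jump is split, independently of the kernel and the data. Otherwise it satisfies $2-\rho\asymp\sqrt h$.
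2. If $1$ and the jump positions are rationally independent, strictly complementary meshes have density one, and every set of split jumps occurs with an explicit positive density (Theorem 3.1). Thus the best $\rho$ does not converge under refinement.
3. All admissible $(\tau,\sigma,\rho)$ satisfy $R_h\le h^{8/5-o(1)}$ (Theorem 4.2). For the Gaussian kernel, $\sigma=1/h$ and $\tau\asymp\sqrt h$ attain this exponent (Theorem 5.1).

Section 2 reduces the problem to a quadratic eigenvalue problem and discusses earlier work. Section 3 studies the finite element solution, and Section 4 computes the rates. Section 5 treats the Gaussian kernel, and Section 6 concludes.

## 2 The Algorithm

### 2.1 The Relaxed Linearized Primal-Dual Method

Divide $\Omega$ into $1/h$ equal elements. Let $V_h$ be the continuous piecewise affine functions and $P_h$ the $L^2$ projection onto $V_h$. The derivative $\nabla$ maps $V_h$ onto the piecewise constants. Its $L^2$ adjoint $\nabla^*$ is therefore injective, and $\|\nabla\|^2=12/h^2$. For injective $A$ there is a unique saddle point $\mu_h=(u_h,p_h)$, characterized by

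$$P_hA^*(Au_h-g)+\alpha\nabla^*p_h=0,\qquad |p_h|\le1,\qquad p_hu_h'=|u_h'|.\tag{2.1}$$

Put $\beta:=\alpha^2/\sigma$. Algorithm 2 of [12] reads as follows.

**Algorithm 1.** Choose $\mu_h^0$ and *admissible* parameters, that is, $\tau,\sigma>0$ and $\rho$ with

$$\tau\|A\|^2+12\beta\tau^2/h^2<1,\qquad 0<\rho<2.\tag{2.2}$$

For $n=0,1,\dots$, compute

$$\begin{aligned}
\bar u&=u_h^n-\tau\big(P_hA^*(Au_h^n-g)+\alpha\nabla^*p_h^n\big),\\
\bar p&=\operatorname{proj}_{[-1,1]}\big(p_h^n+(\alpha\tau/\sigma)(2\bar u-u_h^n)'\big),\\
\mu_h^{n+1}&=(1-\rho)\mu_h^n+\rho(\bar u,\bar p).
\end{aligned}$$

By [12, Theorem 4.1 and the proof of Theorem 4.2], the iterates converge to $\mu_h$, and the error is nonincreasing in a suitable Hilbert norm.

### 2.2 A Quadratic Eigenvalue Problem

Let $\Omega_h$ be the union of the elements on which $u_h'=0$. The mesh is *strictly complementary* if $|p_h|<1$ on $\Omega_h$. On the complexification of $V_h$ define

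$$(Lv,w):=\int_{\Omega_h}v'\bar w',\qquad B:=P_hA^*A,\qquad T(\nu):=\nu+\beta(\nu^{-1}-2\tau)L-B.$$

An *eigenvalue* is a number $\nu\ne0$ with $T(\nu)v=0$ for some $v$, always normalized by $\|v\|=1$. We also count $1/\tau$ as an eigenvalue. Write

$$\omega:=|\nu|/\sqrt\beta,\qquad \Delta(\nu):=\operatorname{Re}\nu-\tfrac12\rho\tau|\nu|^2,\qquad \gamma:=(2-\rho)\tau\beta.$$

By (2.2), $\tau|\nu|\le h\omega$.

**Lemma 2.1.** *Let $A$ be injective, $u_h$ nonconstant, and the mesh strictly complementary. Then*

$$R_h=-\tfrac12\log\big(1-2\rho\tau\min_\nu\Delta(\nu)\big).\tag{2.3}$$

*Every eigenvalue satisfies $\operatorname{Re}\nu\ge\tau|\nu|^2$, and hence $2\Delta(\nu)\ge\gamma\omega^2$. If $\nu$ is not real, then*

$$\omega^2=(Lv,v),\qquad 2\operatorname{Re}\nu=\|Av\|^2+2\tau|\nu|^2,\qquad 2\Delta(\nu)=\|Av\|^2+\gamma\omega^2.\tag{2.4}$$

*Proof.* Near $\mu_h$, the projection is the identity on $\Omega_h$ and constant elsewhere. The iteration is therefore affine there. By the convergence properties above, $e^{-R_h}$ is the spectral radius of its linear part, and it is less than one.

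The errors $(v,q)$ with $q=0$ outside $\Omega_h$ form an invariant subspace. The quotient contributes the factor $1-\rho$, which corresponds to $\nu=1/\tau$. On the subspace, an eigenvector with factor $1-\rho\tau\nu$ solves

$$\nu v=Bv+\alpha\nabla^*q,\qquad \nu q=-(\alpha/\sigma)(1-2\tau\nu)1_{\Omega_h}v'.$$

If $\nu=0$, then $\|Av\|^2=-\alpha(q,v')=0$, so $v=q=0$. Otherwise, eliminating $q$ gives $T(\nu)v=0$. Since $|1-\rho\tau\nu|^2=1-2\rho\tau\Delta(\nu)$, (2.3) follows.

The eigenvalues do not depend on $\rho$. Letting $\rho\to2$ in $\Delta(\nu)>0$ gives $\operatorname{Re}\nu\ge\tau|\nu|^2$. Finally, $\nu$ solves the real quadratic equation

$$\nu^2-\big(\|Av\|^2+2\tau\beta(Lv,v)\big)\nu+\beta(Lv,v)=0.$$

If $\nu$ is not real, the other root is $\bar\nu$, which proves (2.4). □

We call an eigenvalue *high* if $\omega>h^{-1/3}/4$; this includes $1/\tau$. The others are *oscillatory* if $|\operatorname{Im}\nu|\ge|\nu|/2$, and *creeping* otherwise. For small $h$, a creeping eigenvalue satisfies

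$$\Delta(\nu)=(1+O(h^{2/3}))\operatorname{Re}\nu\ge|\nu|/2,\quad\text{and }\rho\Delta(\nu)\text{ increases strictly with }\rho.\tag{2.5}$$

### 2.3 Comparison with Earlier Work

Admissible ranges and worst-case bounds for relaxation are studied in [3, 5, 12]. For Douglas–Rachford splitting, the best relaxation is $1$ for two subspaces [1], and the tight bound under strong convexity and smoothness is best at $2$ [8].

The closest work is that of Liang, Fadili and Peyré [11], who prove finite identification and local linear convergence of primal-dual methods. The linearization in Lemma 2.1 follows their principle. To our knowledge, the mesh asymptotics of the resulting spectral radius and its optimal parameters have not been determined for (1.1).

Splitting of spikes between neighboring grid points was analyzed by Duval and Peyré [7]. Finite element errors for one-dimensional BV problems under nondegeneracy are studied in [10]. Lemma 3.1 uses the same kind of argument. The continuous primal-dual flow is a damped wave system [9, 12], and the testing argument behind (2.4) is classical for damped strings [6].

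## 3 Finite Element Analysis

Our first hypothesis concerns the kernel.

**(H1)** $k\in C^\infty([0,1]^2)$, and the range of $A^*$ is dense in $C^3[0,1]$.

Let $\|\cdot\|_*$ be the norm dual to $C^3[0,1]$, and extend $A$ to this dual space by $(Af,q)=f(A^*q)$. The density condition says that the extension is injective. In particular, (1.1) has a unique minimizer $u$. With

$$p(y):=\alpha^{-1}\int_0^yA^*(Au-g),$$

it is characterized by $p(1)=0$, $|p|\le1$ and $\int p\,dDu=|Du|(\Omega)$.

**(H2)** $u=\sum_{j=0}^Jd_j1_{(x_j,1)}$, where $J\ge1$ and $0=x_0<x_1<\dots<x_{J+1}=1$. For $1\le j\le J$ we have $d_j\ne0$ and $p''(x_j)\ne0$, and $|p|<1$ outside $\{x_1,\dots,x_J\}$.

**(H3)** The lengths $\ell_j=x_{j+1}-x_j$ satisfy $|m\ell_j-n\ell_i|\ge c(m+n)^{-3/2}$ for some $c>0$, all $i\ne j$ and all integers $m,n\ge1$.

By the Borel–Cantelli lemma, (H3) holds for almost every $x=(x_1,\dots,x_J)$. From now on $h$ is small. Constants depend only on $k,g,\alpha$ and on quantities declared fixed.

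### 3.1 Split Jumps

Put $k_y=k(\cdot,y)$, $k_y'=\partial_yk(\cdot,y)$ and $\Phi_y=A1_{(y,1)}$. Let $\Pi$ be the orthogonal projection onto $\{\Phi_{x_0},\dots,\Phi_{x_J}\}^\perp$. Define the $J\times J$ matrices

$$G_{ij}=(\Pi k_{x_i},\Pi k_{x_j}),\qquad H_{ij}=d_id_jG_{ij},\qquad D=\operatorname{diag}\big(\alpha|d_jp''(x_j)|\big).$$

They are positive definite by (H1) and (H2). Let $\Gamma$ be the staircase in the $(Y,Z)$ plane formed by the vertical segments $\{n+\frac12\}\times[n,n+1]$ and the horizontal segments $[n-\frac12,n+\frac12]\times\{n\}$, $n\in\mathbb Z$.

**Lemma 3.1.** *Assume (H1) and (H2). The elements with $|p_h|=1$ form $J$ groups. The $j$th group consists of one element or two adjacent elements, within $O(h)$ of $x_j$, and $u_h$ is not constant on it. Let $S_h$ be the set of indices of the two-element groups. There are points $(Y_j,Z_j)\in\Gamma$, on a horizontal segment for $j\in S_h$ and on a vertical one otherwise, such that*

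$$DZ+HY=(D+H)x/h+O(h).\tag{3.1}$$

*If none of these points is a corner of $\Gamma$, the mesh is strictly complementary.*

*Proof.* Set $r=A(u_h-u)$. Comparison with a nodal interpolant of $u$ gives $\frac12\|r\|^2\le E(u_h)-E(u)=O(h)$. Compactness of $BV$ in $L^2$ and injectivity then give $u_h\to u$ in $L^2$.

Let $\hat p(y)=\alpha^{-1}\int_0^yA^*(Au_h-g)$. By (2.1), $\hat p(1)=0$ and $p_h$ is the elementwise mean of $\hat p$. Also $\hat p\to p$ in $C^3$. Hence $|p_h|<1$ away from the jumps.

Put $s_j=\operatorname{sign}d_j$. Near $x_j$, the function $s_j\hat p$ is uniformly concave, with a maximum point $z_j\to x_j$. Its element means form a strictly concave sequence. At most two of them equal one, and these are adjacent. Since $u_h\to u$, the group is nonempty, and the total increment $d_{j,h}$ of $u_h$ across it tends to $d_j$. Likewise $d_{0,h}:=u_h(0)\to d_0$.

The means on the two sides of a node $y$ differ by $h\hat p'(y)+O(h^3)$. Consequently each element of the group is within $O(h^2)$ of $z_j$. Let $y_j$ be the barycenter of $|u_h'|$ on the group, and set $Y_j=y_j/h$. We can then choose $Z_j=z_j/h+O(h)$ so that $(Y_j,Z_j)$ lies on a segment of the stated kind. Strict complementarity fails only if $u_h'$ vanishes on one element of a two-element group. That places $(Y_j,Z_j)$ at a corner.

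Let $\epsilon=h+|y-x|+\sum_j|d_{j,h}-d_j|$, which tends to zero. Taylor expansion gives

$$r=\sum_{j\ge0}(d_{j,h}-d_j)\Phi_{x_j}-\sum_{j\ge1}d_j(y_j-x_j)k_{x_j}+O(\epsilon^2).\tag{3.2}$$

We have $(r,\Phi_0)=0$ and $\alpha(\hat p-p)(z_j)=-(r,\Phi_{z_j})$. Both $\hat p(z_j)$ and $p(z_j)$ equal $s_j+O(\epsilon^2)$. Thus $(r,\Phi_{x_j})=O(\epsilon^2)$, and

$$r=-\sum_{j\ge1}d_j(y_j-x_j)\Pi k_{x_j}+O(\epsilon^2).$$

Insert this into $0=\alpha\hat p'(z_j)=\alpha p'(z_j)+(r,k_{z_j})$ and multiply by $-d_j$. The result is

$$D(z-x)+H(y-x)=O(\epsilon^2).$$

Since $z-y=O(h)$, both $|y-x|$ and $\|r\|$ are $O(h+\epsilon^2)$. By (3.2) and linear independence, so are the differences $d_{j,h}-d_j$. Hence $\epsilon=O(h)$, and (3.1) follows. □

For a set $S$ of indices, $H_S$ and $G_S$ denote principal submatrices, with $\det H_\emptyset=1$.

**Theorem 3.1** (Frequency of splitting)**.** *Assume (H1) and (H2), and let $1,x_1,\dots,x_J$ be linearly independent over $\mathbb Q$. For each $S\subset\{1,\dots,J\}$, the integers $1/h$ for which the mesh is strictly complementary and $S_h=S$ have natural density*

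$$\frac{\det H_S\ \prod_{j\notin S}D_{jj}}{\det(D+H)}.\tag{3.3}$$

*These densities are positive and sum to one.*

*Proof.* The staircase is the graph of the subdifferential of a convex function $\varphi$. For $X\in\mathbb R^J$, the conditions $(Y,Z)\in\Gamma^J$ and $DZ+HY=(D+H)X$ say that $Y$ minimizes the strongly convex function

$$\sum_jD_{jj}\varphi(Y_j)+\tfrac12Y^THY-Y^T(D+H)X.$$

So $(Y,Z)\mapsto X$ is a bijection $\Gamma^J\to\mathbb R^J$. It commutes with integer translations and maps products of segments to parallelepipeds, which tile $\mathbb R^J$.

Modulo $\mathbb Z^J$, there is one tile for each set $S$ of horizontal factors. Its edges are $(D+H)^{-1}$ times the columns of $H$ with index in $S$ and the columns of $D$ with index outside $S$. Its volume is therefore (3.3).

If $x/h$ lies in such a tile at distance more than $Ch$ from its boundary, Lemma 3.1 gives strict complementarity and $S_h=S$. By Weyl's theorem, $x/h$ is equidistributed modulo $\mathbb Z^J$. This proves the claim. □

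### 3.2 The Spectrum of $L$

For the rest of Section 3 and in Section 4.1, (H1)–(H3) hold and the mesh is strictly complementary. Thus $\Omega_h$ consists of $J+1$ intervals, the *plateaus*, of lengths $\ell_j+O(h)$. Take a real orthonormal basis with $Le_i=\omega_i^2e_i$, and call the numbers $\omega_i\ge0$ *frequencies*. For $0\le j\le J$ and $n\ge1$ define

$$f_{j,n}(\psi):=\sqrt{2/\ell_j}\,\big((-1)^n\psi'(x_{j+1})-\psi'(x_j)\big).$$

**Lemma 3.2.** *The frequencies in $(0,h^{-1/3}]$ carry distinct labels $(j,n)$ with $\omega_i=(1+O(h))\pi n/\ell_j$. Every label with $\pi n/\ell_j\le h^{-1/3}/2$ occurs. These frequencies exceed $2$, a unit interval contains boundedly many of them, and $\omega_i$ is at distance at least $c\omega_i^{-3/2}$ from the others. With suitable signs,*

$$\|Le_i-f_{j,n}\|_*\le C(\omega_i^{-1}+h^{1/6}),\qquad \|Ae_i\|\ge c\omega_i^{-2}.\tag{3.4}$$

*Proof.* Drop the index $i$. On plateau $j$, the equations at interior nodes show that the nodal values of $e$ have the form $m_j\cos(\vartheta y+\phi_j)$, with $m_j\ge0$ and

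$$\omega^2=\frac6{h^2}\,\frac{1-\cos\vartheta h}{2+\cos\vartheta h},\qquad\text{so that }\vartheta=(1+O(h))\omega.$$

At the middle node of a split jump, $e$ equals $-\frac14$ times the sum of its neighboring values. Hence $\|e\|_\infty\le m:=\max_jm_j$.

The equation at an end node of a plateau gives $|e'|\le h\omega^2m$ on the adjacent element of that plateau. Thus $m_j|\sin(\vartheta y+\phi_j)|\le Ch\omega m$ at both ends, and

$$m_j|\sin\omega\ell_j|\le Ch\omega m\qquad(0\le j\le J).$$

For an index with $m_j=m$, this gives $\omega=\pi n/\ell_j+O(h\omega)$, necessarily with $n\ge1$. For $l\ne j$, (H3) gives $|\sin\omega\ell_l|\ge c\omega^{-3/2}$, so $m_l\le Ch\omega^{5/2}m\le Ch^{1/6}m$. Up to a sign and a uniform error $O(h^{1/6})$, the function $e$ therefore equals

$$\sqrt{2/\ell_j}\cos\big(\pi n(y-x_j)/\ell_j\big)\tag{3.5}$$

on plateau $j$ and zero on the other plateaus. Orthogonality forces distinct labels. The separation claims follow from (H3).

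To see that all labels occur, choose $\bar\omega\in[h^{-1/3}/2,h^{-1/3}]$ at distance at least $c$ from every $\pi n/\ell_j$. The discrete Neumann eigenfunctions of a single plateau are interpolated cosines, with frequencies $(1+O(h))\pi n/\ell_j$ in this range. Consider all $v\in V_h$ whose restrictions to the plateaus contain only frequencies at most $\bar\omega$. They satisfy $(Lv,v)\le\bar\omega^2\|v\|^2$. The dimension of this space is $\dim\ker L$ plus the number of labels below $\bar\omega$. The min-max principle shows that none of these labels is missing.

Finally, let $\|\psi\|_{C^3}\le1$. Replacing $\psi$ by its nodal interpolant in $(Le,\psi)=\omega^2(e,\psi)$ gives

$$(Le,\psi)=\int_{\Omega_h}e'\psi'+O(h^2\omega^2)=[e\psi']_{\partial\Omega_h}-\int_{\Omega_h}e\psi''+O(h^2\omega^2).$$

Inserting (3.5) and integrating by parts once more proves the first estimate in (3.4). For large $\omega$, the second follows from $Af_{j,n}\ne0$. For bounded $\omega$, it follows from (3.5) and injectivity. □

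Let $\lambda_S$ be the smallest eigenvalue of $G_S$, and put $\lambda_\emptyset=\infty$. Define

$$\kappa_h:=\min\{\|Av\|^2: v\in\ker L,\ \|v\|=1\}.$$

**Lemma 3.3.** *If $S_h=\emptyset$, then $\kappa_h\ge c$. Otherwise $\kappa_h=(\frac32+o(1))\lambda_{S_h}h$. If $e_1$ has the least positive frequency, then $\|Av\|^2\ge ch\|v\|^2$ on $\ker L+\operatorname{span}\{e_1\}$.*

*Proof.* Every $v\in\ker L$ can be written as

$$v=\sum_{j=0}^Ja_j\chi_j+h^{-1/2}\sum_{j\in S_h}b_j\varphi_j.$$

Here $\chi_0=1$, the other $\chi_j$ are one-element ramps converging to $1_{(x_j,1)}$, and $\varphi_j$ is the hat function at the middle node of a split jump. We have $\|\varphi_j\|^2=2h/3$ and $A\varphi_j=h(k_{x_j}+o(1))$. By the linear independence provided by (H1),

$$\|v\|^2=(1+o(1))\Big(\Big\|\sum a_j1_{(x_j,1)}\Big\|^2+\tfrac23|b|^2\Big),$$

$$\|Av\|^2=(1+o(1))\Big\|\sum a_j\Phi_{x_j}+\sqrt h\sum b_jk_{x_j}\Big\|^2.$$

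This settles the case $S_h=\emptyset$. Otherwise $\kappa_h=O(h)$, so a minimizer has $a=O(\sqrt h)$. Minimizing the last norm over $a$ replaces $k_{x_j}$ by $\Pi k_{x_j}$ and gives the formula. For the final claim, include $e_1$ among the $\chi_j$; its limit (3.5) is independent of the step functions. □

## 4 Convergence Analysis

### 4.1 Location of the Eigenvalues

The constants in this subsection are uniform over admissible parameters. We begin with the eigenvalues near zero.

**Lemma 4.1.** *Every eigenvalue satisfies $|\nu|\ge c\min\{1,\beta,\kappa_h\}$. If $\beta$ is fixed and $S_h\ne\emptyset$, the minimum of $\Delta$ over the creeping eigenvalues is $(1+o(1))\kappa_h$, uniformly in $\rho$.*

*Proof.* Let $|\nu|\le c\min\{1,\beta\}$ with $c$ small. For positive frequencies,

$$|\nu+\beta(\nu^{-1}-2\tau)\omega_i^2|\ge\beta/|\nu|.$$

The projection $v_0$ of $v$ onto $\ker L$ therefore satisfies $\|v-v_0\|\le C|\nu|\|Av\|/\beta$. Testing $T(\nu)v=0$ with $v_0$ gives $\nu\|v_0\|^2=(Av,Av_0)$. Hence

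$$\nu=\big(1+O(|\nu|/\beta)\big)\|Av_0\|^2/\|v_0\|^2.$$

This proves the first claim and, with (2.5), the lower bound in the second.

For real $\nu>0$ in the same range, $T(\nu)$ is Hermitian, and its block on $(\ker L)^\perp$ is at least $\beta/(2\nu)$. The Schur complement on $\ker L$ has the quadratic form

$$\nu\|v_0\|^2-\big(1+O(\nu/\beta)\big)\|Av_0\|^2.$$

It is negative definite for $\nu$ near zero. Under the assumptions of the second claim, it is not negative definite at $\nu=(1+C\kappa_h)\kappa_h$. So $T(\nu)$ is singular for some positive $\nu\le(1+C\kappa_h)\kappa_h$. □

Now let $\nu$ be oscillatory, and put $F=A^*Av/\nu$. In the basis $\{e_i\}$, the eigenvalue equation reads

$$\zeta_i(v,e_i)=(F,e_i),\qquad \zeta_i:=1+\beta\omega_i^2(1-2\tau\nu)/\nu^2.\tag{4.1}$$

Since $\operatorname{Im}(\nu\zeta_i)=(1-\omega_i^2/\omega^2)\operatorname{Im}\nu$, we have

$$|\zeta_i|\ge\tfrac12|1-\omega_i^2/\omega^2|.\tag{4.2}$$

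Let $\omega_e$ be a positive frequency nearest to $\omega$, with eigenfunction $e$, and set $b=(v,e)$.

**Lemma 4.2.** *An oscillatory eigenvalue with $\omega\ge1$ satisfies*

$$\|v-be\|+\|L(v-be)\|_*\le C\omega^{1/2}\|F\|_{C^3}.\tag{4.3}$$

*Every oscillatory eigenvalue satisfies*

$$\|Av\|^2\ge c\min\{1,\beta\}(1+\omega)^{-4}.\tag{4.4}$$

*Proof.* Let $\omega\ge1$, so that $\omega_e\asymp\omega$, and expand $v-be$ in the basis. Frequencies outside $(\omega/2,2\omega)$ have $|\zeta_i|\ge3/8$. Their contribution to (4.3) is at most $C\|F\|_{C^3}$, by (4.1), the Cauchy–Schwarz inequality and

$$\sum_i\omega_i^2|(\psi,e_i)|^2\le\|(P_h\psi)'\|^2\le C\|\psi\|_{C^3}^2.$$

For the remaining frequencies other than $\omega_e$, Lemma 3.2 gives $|\omega-\omega_i|\ge c\omega^{-3/2}$. There are boundedly many per unit interval, so $\sum|\zeta_i|^{-1}\le C\omega^{5/2}$. Moreover $\|Le_i\|_*\le C$, whence $|(F,e_i)|\le C\omega^{-2}\|F\|_{C^3}$. Thus $\sum|(v,e_i)|\le C\omega^{1/2}\|F\|_{C^3}$ over these indices, which proves (4.3).

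By (3.4), $|b|\le C\omega^2(\|Av\|+\|v-be\|)$. Since $\|F\|_{C^3}\le C\|Av\|/(\sqrt\beta\,\omega)$, we get

$$1\le|b|+\|v-be\|\le C\omega^2(1+\beta^{-1/2})\|Av\|.$$

This is (4.4) for $\omega\ge1$. If $\omega<1$, then (2.4), (4.1) and (4.2) give

$$\omega^2=(Lv,v)\le C\omega^4\|F\|^2\le C\omega^2\|Av\|^2/\beta,$$

which is again (4.4). □

For a sharper estimate, set $Q=AA^*$ and $Q_h=AP_hA^*$. Then $0\le Q-Q_h\le Ch^4$, because $\|(I-P_h)A^*\|\le Ch^2$. Define the decreasing function

$$\Lambda(t):=\sup_{q\ne0}\frac{\|A^*q\|_{C^3}^2}{\|A^*q\|^2+t\|q\|^2}.$$

Since $k$ is smooth, Sobolev interpolation gives $\|A^*q\|_{C^3}\le C_\delta\|A^*q\|^{1-\delta}\|q\|^\delta$ for each $\delta\in(0,1)$. Hence

$$\Lambda(t)\le C_\delta t^{-\delta}.\tag{4.5}$$

**Lemma 4.3.** *Let $\beta\ge h^6$ and $\omega_0=C_0(1+\Lambda(\sqrt\beta))^2$, with $C_0$ sufficiently large.*

*(a) Let $\nu$ be oscillatory with $\omega\ge\omega_0$. Put $t=|\nu|$, and let $(j,n)$ be the label of $\omega_e$. After multiplying $v$ by a unimodular constant,*

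$$|\omega-\omega_e|\le C\omega^{-5/2},\qquad \|Lv-f_{j,n}\|_*\le C(\omega^{-1}+h^{1/6}),\tag{4.6}$$

$$\|Av\|=(1+O(h^{2/3}))\,t\omega^{-2}\|(\nu-Q_h)^{-1}ALv\|\le C\omega^{-2}\sqrt{t\Lambda(t)}.\tag{4.7}$$

*(b) Every frequency in $[2\omega_0,h^{-1/3}/8]$ is the nearest frequency $\omega_e$ of such an eigenvalue.*

*Proof.* (a) Applying $A$ to $T(\nu)v=0$ gives

$$Av=\theta\nu(\nu-Q_h)^{-1}ALv,\qquad \theta:=-\beta(1-2\tau\nu)/\nu^2.$$

Here $|\theta|=(1+O(h^{2/3}))\omega^{-2}$, which proves the equality in (4.7).

For $\lambda\ge0$ we have $|\nu-\lambda|\asymp t+\lambda$. Since $t\ge h^3$, also $t+Q\le2(t+Q_h)$. Thus $A^*(t+Q_h)^{-1/2}:L^2\to C^3$ and its dual have norms at most $C\sqrt{\Lambda(t)}$. It follows that

$$\|Av\|\le C\omega^{-2}\sqrt{t\Lambda(t)}\,\|Lv\|_*,\qquad \|F\|_{C^3}\le C\omega^{-2}\Lambda(t)\|Lv\|_*.$$

Now $\Lambda(t)\le\omega^{1/2}$, and $\|Lv\|_*\le C+C\omega^{1/2}\|F\|_{C^3}$ by (4.3). For large $C_0$, absorption gives $\|F\|_{C^3}\le C\omega^{-3/2}$ and $\|Lv\|_*\le C$. This completes (4.7).

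The left side of (4.3) is now $O(\omega^{-1})$. Hence $|b|=1+O(\omega^{-1})$, and (3.4) gives the second estimate in (4.6). Finally, $|\zeta_eb|=|(F,e)|\le C\omega^{-7/2}$, so (4.2) gives the first.

(b) Keep $L$ fixed and replace $A$ by $sA$, $0\le s\le1$. This does not increase $\Lambda$ or $Q-Q_h$, and (2.4) is an algebraic identity. So (4.3) and part (a) hold uniformly in $s$.

Fix $\omega_e$ in the stated range and consider

$$U=\big\{\nu:\ \operatorname{Im}\nu\ge|\nu|/2,\ \ \big||\nu|/\sqrt\beta-\omega_e\big|\le c\omega_e^{-3/2}\big\},$$

with $c$ so small that $\omega_e$ is the nearest frequency throughout $U$. By (2.4) and (4.7), an eigenvalue in $U$ has

$$0\le\operatorname{Re}\nu/|\nu|\le C\omega^{-7/2}+h\omega\le1/4.$$

Together with (4.6), this excludes eigenvalues on $\partial U$. The number of zeros in $U$ of the monic polynomial $\det(\nu T(\nu))$ is therefore independent of $s$. For $s=0$, a root of $\nu^2-2\tau\beta\omega_e^2\nu+\beta\omega_e^2$ lies in $U$. □

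### 4.2 Rate for a Fixed Ratio of the Step Sizes

Define

$$a_*:=\min_{j,n}\|Af_{j,n}\|^2=\min_{0\le j\le J}\ \min_{\pm}\ \frac2{\ell_j}\big\|k'_{x_j}\pm k'_{x_{j+1}}\big\|^2>0.$$

**Theorem 4.1** (Exact asymptotic rate)**.** *Assume (H1)–(H3). Fix $\sigma$, and let $\tau\asymp h$ satisfy (2.2). As $h\to0$ along strictly complementary meshes,*

$$R_h=(1+o(1))\,\rho\tau\min\left\{\frac32\lambda_{S_h}h,\ \ \frac34(2a_*)^{1/3}\Big(\frac{(2-\rho)\tau\alpha^2}{\sigma}\Big)^{2/3}\right\}\tag{4.8}$$

*uniformly for $0<\rho\le2-h^{3/4}$. For larger $\rho<2$, $R_h=O(h^{13/6})$.*

*Proof.* In the stated range, $ch^{7/4}\le\gamma\le Ch$. The second entry of the minimum is

$$W:=\min_{\omega>0}\tfrac12(a_*\omega^{-4}+\gamma\omega^2).$$

It is attained at $\omega_*=(2a_*/\gamma)^{1/6}$. We have $\omega_*\to\infty$, $\omega_*=O(h^{-7/24})$ and $W\asymp\omega_*^{-4}\asymp\gamma\omega_*^2$.

High eigenvalues have $\Delta\ge c\gamma h^{-2/3}\gg W$ by Lemma 2.1. Oscillatory eigenvalues with $\omega\le\omega_*^{1/2}$ have $\Delta\ge c\omega_*^{-2}\gg W$ by (2.4) and (4.4).

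Lemma 4.3 applies to the other oscillatory eigenvalues, because $\omega_0$ is constant. Moreover $\nu(\nu-Q_h)^{-1}=I+O(\omega^{-1})$. Thus (2.4), (4.6) and (4.7) give

$$2\Delta(\nu)=\big(\|Af_{j,n}\|^2+o(1)\big)\omega^{-4}+\gamma\omega^2\ge(2-o(1))W.$$

The functional $f_{j,n}$ depends only on $j$ and the parity of $n$. So some label attaining $a_*$ has frequency $\omega_*+O(1)$. By Lemma 4.3(b), the lower bound is attained up to a factor $1+o(1)$.

If $S_h=\emptyset$, creeping eigenvalues have $\Delta\ge c$, by (2.5) and Lemmas 3.3 and 4.1. Otherwise the same lemmas show that their minimum is $(\frac32+o(1))\lambda_{S_h}h$. Now (2.3) proves (4.8).

Each $\Delta(\nu)$ decreases with $\rho$, and $\min\Delta=O(h^{7/6})$ at $\rho=2-h^{3/4}$. This proves the last claim. □

**Corollary 4.1** (Optimal relaxation)**.** *In the setting of Theorem 4.1, $R_h$ attains its maximum over $\rho\in(0,2)$ for small $h$. Every maximizer $\rho_h^*$ satisfies*

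$$\rho_h^*=\frac65+o(1)\quad\text{if }S_h=\emptyset,\qquad\quad 2-\rho_h^*=(1+o(1))\frac{2\sigma(\lambda_{S_h}h)^{3/2}}{\alpha^2\tau\sqrt{a_*}}\quad\text{if }S_h\ne\emptyset.$$

*Proof.* The rate is continuous in $\rho$ and tends to zero as $\rho\to0$. It is at least $ch^2$ at $\rho=1$, and it is $o(h^2)$ for $\rho>2-h^{3/4}$. So maximizers exist and lie in the range of (4.8). If $S_h=\emptyset$, the claim follows because $\rho(2-\rho)^{2/3}$ has its unique maximum at $6/5$.

Otherwise, let $\delta_h\asymp\sqrt h$ be the displayed fraction. The two entries in (4.8) agree at $\rho=2-\delta_h$. Fix $\epsilon\in(0,1)$. For $2-\rho\ge(1+\epsilon)\delta_h$, the preceding proof shows that $\min\Delta$ is attained at a creeping eigenvalue. By (2.5), $R_h$ is strictly increasing in $\rho$ there. For $2-\rho\le(1-\epsilon)\delta_h$, Theorem 4.1 bounds the rate by $(1-\epsilon)^{2/3}+o(1)$ times its value at $2-\delta_h$. Hence $|2-\rho_h^*-\delta_h|\le\epsilon\delta_h$ for small $h$. □

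**Remark 4.1.** With a split jump, the slowest error at a fixed $\rho$ is the position of that jump within its two elements. Optimal relaxation then asymptotically doubles the rate obtained with $\rho=1$.

Without split jumps, the slowest error is a standing wave on a plateau. To leading order the kernel detects it only at the ends of the plateau, which gives the term $\omega^{-4}$. The time stepping supplies the damping $\gamma\omega^2$, and over-relaxation weakens it. The best gain over $\rho=1$ is then only $\frac65(\frac45)^{2/3}\approx1.034$, and every fixed $\rho\ge1.4$ is asymptotically slower than $\rho=1$.

### 4.3 A Bound for All Step Sizes

**Theorem 4.2** (Limit of parameter tuning)**.** *Assume (H1)–(H3). For every $\epsilon>0$, all sufficiently fine strictly complementary meshes and all admissible $(\tau,\sigma,\rho)$ satisfy $R_h\le C_\epsilon h^{8/5-\epsilon}$.*

*Proof.* Suppose $\beta\ge h^6$. Then $\omega_0\le h^{-o(1)}$ by (4.5), and Lemma 4.3(b) provides an eigenvalue with $\omega\asymp h^{-1/5}$. By (2.4), (4.7) and $\tau|\nu|\le h\omega$,

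$$\tau\Delta(\nu)\le Ch\omega^{-3}\Lambda(h^3)+h^2\omega^2\le C_\epsilon h^{8/5-\epsilon}.$$

Suppose instead that $\beta<h^6$. For real $\nu\to0^+$, the form of $T(\nu)$ is positive on $(\ker L)^\perp$, so $T(\nu)$ has at most $\dim\ker L$ negative eigenvalues. By Lemma 3.3, the form of $T(h^2)$ is negative on $\ker L+\operatorname{span}\{e_1\}$. Hence $T(\nu)$ is singular for some $\nu\in(0,h^2)$, and $\tau\Delta(\nu)\le Ch^2$.

In both cases (2.3) gives the claim. □

## 5 The Gaussian Kernel

We turn to the kernel of [12, Example 5.1], with any width $\eta>0$. With $w(\xi)=e^{-\xi^2/(2\eta^2)}$, it is

$$k(x,\xi)=\frac{e^{-(x-\xi)^2/(2\eta^2)}}{\sqrt{2\pi}\,\eta}=\frac{w(x)w(\xi)}{\sqrt{2\pi}\,\eta}\sum_{i\ge0}\frac{x^i\xi^i}{\eta^{2i}\,i!}.\tag{5.1}$$

### 5.1 Verification of the Hypotheses

**Proposition 5.1.** *The kernel (5.1) satisfies (H1). Every $g$ with a nonconstant minimizer is an $L^2$ limit of data satisfying (H2), (H3) and the independence assumption of Theorem 3.1.*

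*Proof.* If $Af=0$, then (5.1) gives $f(w\xi^i)=0$ for all $i$. Polynomials are dense in $C^3$, so $f=0$.

The function $p$ is analytic and vanishes at both endpoints. Thus $|p|=1$ at only finitely many points, and $u$ is a step function. Write $p=p[q]:=\int_0^\cdot A^*q$, with $q=(Au-g)/\alpha$. The conditions

$$p[q](1)=0,\qquad p[q](x_j)=\operatorname{sign}d_j,\qquad p[q]'(x_j)=0\qquad(1\le j\le J)$$

are independent linear conditions on $q$ by (H1), and they depend continuously on $x$.

Choose a smooth function that vanishes at $0$, satisfies these conditions, and has the nondegeneracy required in (H2). Approximate it using (H1) and correct the finitely many conditions. This gives $q_1$ such that $p[q_1]$ has the same properties. So does $p[(1-s)q+sq_1]$ for every $s\in(0,1]$.

These properties persist if the jumps are moved slightly and the conditions are corrected again. Almost every new position satisfies both arithmetic assumptions. The resulting pair $(\tilde u,\tilde q)$ can be taken arbitrarily close to $(u,q)$, and $\tilde u$ is the minimizer for $\tilde g=A\tilde u-\alpha\tilde q$. □

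### 5.2 Attaining the Exponent 8/5

We need a lower bound that matches (4.7) for small $t$.

**Lemma 5.1.** *For the kernel (5.1), each of the finitely many functionals $f=f_{j,n}$ satisfies $\|(t+Q)^{-1}Af\|^2\ge t^{-1+o(1)}$ as $t\to0$.*

*Proof.* Put

$$M(t):=((t+Q)^{-1}Af,Af)=\sup_{q\ne0}\frac{|f(A^*q)|^2}{\|A^*q\|^2+t\|q\|^2}.$$

For $0<s<t$, the spectral theorem gives

$$M(s)-M(t)\le(t^2/s)\|(t+Q)^{-1}Af\|^2.\tag{5.2}$$

Orthonormalize $w,w\xi,w\xi^2,\dots$ in $L^2(0,1)$ to obtain $\psi_0,\psi_1,\dots$. Let $X_m$ be the span of the first $m$ of them, and let $K_m=\sum_{i<m}f(\psi_i)^2$ be the squared norm of $f$ on $X_m$. On $X_m$, the $L^2$ norm, the $C^3$ norm and the norm of the monomial coefficients are equivalent up to factors $C^m$, as one sees by Legendre expansion. In particular $K_m\le C^m$.

*Step 1: comparison of $M$ with $K_m$.* By (5.1), $A^*q$ differs from its truncation in $X_m$ by at most $C^m\|q\|/m!$ in $C^3$. Therefore

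$$|f(A^*q)|\le\sqrt{K_m}\,\|A^*q\|+C^m\|q\|/m!,$$

and the Cauchy–Schwarz inequality yields

$$M(t)\le K_m+\frac{C^m}{t\,(m!)^2}.\tag{5.3}$$

Conversely, take a unit vector $\psi\in X_m$ with $f(\psi)^2=K_m$. Prescribe the moments $(q,wx^i)$, $i<2m$, so that the truncation of $A^*q$ in $X_{2m}$ equals $\psi$. These moments are at most $C^mm!$, and their Gram matrix has inverse of norm at most $C^m$. We can thus arrange

$$\|q\|\le C^mm!,\qquad \|A^*q-\psi\|_{C^3}\le C^mm!/(2m)!\le C^m/m!.$$

Using this $q$ in the supremum gives

$$M(s)\ge K_m-C^m\big(1/m!+s\,(m!)^2\big).\tag{5.4}$$

*Step 2: growth of $K_m$.* The functional $f$ annihilates all multiples of $\pi_4=(\xi-x_j)^2(\xi-x_{j+1})^2$. By orthogonality,

$$\pi_4\psi_{i+4}=\sum_{l=0}^8c_{il}\psi_{i+l},\qquad |c_{il}|\le1.$$

The coefficient $c_{i0}$ is the ratio of the norms of the monic orthogonal polynomials of degrees $i+4$ and $i$ for the weight $w^2$. The norm in degree $i$ is comparable to $4^{-i}$, by its minimality and comparison with Legendre polynomials. Hence $c_{i0}\ge c$.

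Applying $f$ gives $|f(\psi_i)|\le C\max_{1\le l\le8}|f(\psi_{i+l})|$. Some $f(\psi_i)$ is nonzero, so iteration yields

$$K_{m+8}-K_m\ge C^{-m}\quad\text{for large }m.\tag{5.5}$$

*Step 3: conclusion.* Fix $\epsilon\in(0,\frac12)$ and put $s=t^{1+2\epsilon}$. Take the least $m$ with $t(m!)^2\ge t^{-\epsilon}$. Then $t(m!)^2=t^{-\epsilon+o(1)}$ and $C^m=t^{o(1)}$. Combining (5.3), (5.4) with $m+8$, and (5.5), we obtain

$$M(s)-M(t)\ge C^{-m}-t^{\epsilon+o(1)}=t^{o(1)}.$$

By (5.2), $\|(t+Q)^{-1}Af\|^2\ge t^{-1+2\epsilon+o(1)}$. Since $\epsilon$ is arbitrary, the lemma follows. □

**Theorem 5.1** (Optimal exponent)**.** *Let $k$ be the Gaussian kernel, and assume (H2) and (H3). Fix $\rho\in(0,2)$, take $\sigma=1/h$, and let $\tau\asymp\sqrt h$ satisfy (2.2). Along strictly complementary meshes, $R_h=h^{8/5+o(1)}$. Consequently the supremum of $R_h$ over all admissible parameters is also $h^{8/5+o(1)}$.*

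*Proof.* By Theorem 4.2 and (2.3), it suffices to show $\tau\Delta(\nu)\ge h^{8/5+o(1)}$ for every eigenvalue. Here $\beta\asymp h$.

- If $\omega\ge h^{-1/5}$, Lemma 2.1 gives $\tau\Delta\ge ch^2\omega^2\ge ch^{8/5}$. This covers the high eigenvalues.
- If $\nu$ is creeping, (2.5) and Lemmas 3.3 and 4.1 give $\tau\Delta\ge ch^{3/2}$.
- If $\nu$ is oscillatory and $\omega\le h^{-1/40}$, (4.4) gives $\tau\Delta\ge ch^{3/2+1/10}=ch^{8/5}$.

There remain the oscillatory eigenvalues with $h^{-1/40}<\omega<h^{-1/5}$. Lemma 4.3 applies to them, and $ch^{1/2}\le t=|\nu|\le Ch^{3/10}$. Since $\|(t+Q)^{-1}(\nu-Q_h)\|\le C$, (4.7) gives

$$\|Av\|\ge ct\omega^{-2}\|(t+Q)^{-1}ALv\|.$$

By (4.5) and (4.6),

$$\|(t+Q)^{-1}A(Lv-f_{j,n})\|\le C\sqrt{\Lambda(t)/t}\;h^{1/40}\le t^{-1/2}h^{1/40-o(1)}.$$

This is negligible compared with the lower bound of Lemma 5.1. Hence $\|Av\|^2\ge t\omega^{-4}h^{o(1)}$. Since $\tau t\asymp h\omega$, (2.4) gives

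$$\tau\Delta\ge h^{1+o(1)}\omega^{-3}\ge h^{8/5+o(1)}.\qquad\square$$

## 6 Conclusions

Under (H1)–(H3), on strictly complementary uniform meshes and with a fixed ratio of step sizes of order $h$, the best relaxation parameter is decided by how the jumps meet the mesh. It tends to $6/5$ when no jump is split, and it approaches $2$ at distance of order $\sqrt h$ otherwise. Relaxation gains at most a factor of two asymptotically. Changing the ratio gains a power of $h$: for the Gaussian kernel, $\sigma=1/h$ lowers the cost per digit from order $h^{-2}$ or $h^{-5/3}$ to $h^{-8/5+o(1)}$ iterations, and no admissible choice improves this exponent.

These results take $n\to\infty$ before $h\to0$. They do not predict iteration counts at a moderate tolerance on a given mesh, such as those tabulated in [12], and we report no numerical experiments. Resonant plateau lengths and two-dimensional problems are not covered.
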